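\documentclass[leqno]{article}
\usepackage[letterpaper,textwidth=16.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\are}{ARE}
\DeclareMathOperator{\sign}{sign}
\newcommand{\C}{\mathbb{C}}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{thmA}{Theorem A: Kaluza's sign rule}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Absolute monotonicity of the asymptotic relative efficiency between common correlation statistics in the bivariate normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pearson's $R$, Kendall's $T$ and Spearman's $S$ can each be used for inference on the correlation coefficient $\rho$ of a bivariate normal population.
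We show that the asymptotic relative efficiencies $\are_{R,T}$, $\are_{T,S}$ and $\are_{R,S}$ are power series in $\rho^2$ with strictly positive coefficients.
More strongly, all nonconstant coefficients of their reciprocals are strictly negative.
It follows that $(\are(\rho)-\are(a)-\are'(a)(\rho-a))/(\rho-a)^2$ increases in $\rho\in(0,1)$ for every $a\in[0,1]$.
Molzon and Pinelis proved this for $a\in\{0,1\}$ with the aid of a computer, and left the general case open.
We obtain it for Taylor remainders of every order and for all their derivatives, together with polynomial bounds of every degree on the efficiencies and their reciprocals.
The sign pattern persists when Blomqvist's quadrant statistic is added to the list.
The proofs rest on an integral representation of the asymptotic variance of $S$ and can be checked by hand.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

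A statistician who uses Kendall's $T$ or Spearman's $S$ instead of Pearson's $R$ loses some efficiency if the population is bivariate normal.
For the test of independence the loss is classical: Pitman's asymptotic relative efficiency ($\are$) of $R$ to either rank statistic is $\pi^2/9$ (see \cite{HP} for $S$).
For other values of the correlation $\rho$, the efficiencies were computed and compared by Croux and Dehon \cite{CD} and by Xu, Hou, Hung and Zou \cite{Xu}, among others.
Pinelis \cite{P23} studied $\are_{T,S}$ at independence in general models.

The strongest result known to us on how these efficiencies depend on $\rho$ is due to Molzon and Pinelis \cite[Theorem 2.1]{MP}.
For each of $\are_{R,T}$, $\are_{T,S}$ and $\are_{R,S}$, they proved that
\begin{equation}\label{eq:qa}
q_a(\rho)=\frac{\are(\rho)-\are(a)-\are'(a)(\rho-a)}{(\rho-a)^2}
\end{equation}
increases in $\rho\in(0,1)$ if $a=0$ or $a=1$.
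From this they deduced the monotonicity of the three efficiencies and quadratic bounds on them.
Their proof combines l'Hospital-type rules with computer algebra.
In \cite[Section 3.2]{MP} they left open whether $q_a$ increases for all $a\in[0,1]$.
They also raised the possibility of treating the reciprocal efficiencies, and polynomials of higher degree.

This paper settles all three questions.
Theorem~\ref{thm:series} determines the sign of every Maclaurin coefficient of the three efficiencies and of their reciprocals.
Theorem~\ref{thm:q} deduces the monotonicity of \eqref{eq:qa} and of its analogues of all orders, for all $a\in[0,1]$.
Theorem~\ref{thm:Q} extends both results to the quadrant statistic.

Suppose that, for $j=1,2$, a statistic $T_j$ is asymptotically normal with mean $\mu_{T_j}(\rho)$ and variance $\sigma_{T_j}^2(\rho)/n$, where $n$ is the sample size.
The quantity we study is
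\begin{equation}\label{eq:are}
\are_{T_1,T_2}(\rho)=\frac{\sigma_{T_2}^2(\rho)/\mu_{T_2}'(\rho)^2}{\sigma_{T_1}^2(\rho)/\mu_{T_1}'(\rho)^2},
\end{equation}
the ratio of the asymptotic variances of the estimators $\mu_{T_j}^{-1}(T_j)$ of $\rho$.
For $R$, $S$ and $T$, it is shown in \cite[Section 3.1]{MP} that \eqref{eq:are} is also the Pitman efficiency for testing the null value $\rho$ against a one-sided or two-sided alternative.

The main difficulty is the variance $\sigma_S^2$, which is known through an integral formula of David and Mallows \cite{DM}.
A standard way to prove that coefficients are positive is to identify them as moments, by checking that the imaginary part of the function has constant sign along a cut; see e.g.\ Liu and Pego \cite{LP}.
Moment representations were recently used for an entropy ratio by van de Graaf \cite{vdG} and Pinelis \cite{P26}.
In our problem the sign along the cut is not constant, and the coefficients of $\are_{T,S}$ are not moments (Remark~\ref{re:limits}).
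We show instead that the imaginary part of $\sigma_S^2$ changes sign exactly once, at a point with $\rho^2>4$.
A linear factor removes this sign change, and Kaluza's rule \cite{Kal}, recalled as Theorem~A in Section~\ref{sec:mon}, applies to the corrected function.
One numerical inequality then allows us to discard the factor without locating its root.

\section{Absolute monotonicity of the ARE in the bivariate normal model}\label{sec:results}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from a bivariate normal distribution with correlation $\rho\in(-1,1)$.
Denote by $R$ the sample correlation coefficient and by $S$ the sample correlation coefficient of the ranks, and let
\[
T=\binom n2^{-1}\sum_{i<j}\sign(X_i-X_j)\sign(Y_i-Y_j).
\]
Unless stated otherwise, $(T_1,T_2)$ is one of the pairs $(R,T)$, $(T,S)$, $(R,S)$, and $\are$ stands for $\are_{T_1,T_2}$.
Thus $\are_{T_2,T_1}=1/\are$.

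\begin{thm}\label{thm:series}
For each of the three pairs there are strictly positive numbers $A_0,A_1,\dots$ and $B_0,B_1,\dots$ such that, for $\rho\in(-1,1)$,
\begin{equation}\label{eq:series}
\are_{T_1,T_2}(\rho)=\sum_{k\ge0}A_k\rho^{2k}
\quad\text{and}\quad
\are_{T_2,T_1}(\rho)=B_0-\sum_{k\ge1}B_k\rho^{2k}.
\end{equation}
The two series in $\rho$ have the same radius of convergence $r$, namely
\begin{enumerate}
\item[(RT)] $r=2$ for the pair $(R,T)$;
\item[(TS)] $r=\sqrt5-1$ for the pair $(T,S)$;
\item[(RS)] $r=\sqrt5-1$ for the pair $(R,S)$.
\end{enumerate}
\end{thm}

Since $r>1$, we may regard the efficiencies as analytic functions on $[-1,1]$.
To treat an efficiency, its logarithm and its reciprocal together, put
\[
G_p:=\frac{\are^p-1}{p}\quad(p\ne0),\qquad G_0:=\ln\are.
\]
In particular, $G_1=\are_{T_1,T_2}-1$ and $G_{-1}=1-\are_{T_2,T_1}$.

\begin{thm}\label{thm:q}
Let $G=G_p$ with $p\ge-1$. For integers $m\ge1$ and $a,\rho\in[-1,1]$, let
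\[
P_{m,a}(\rho):=\sum_{j=0}^{m-1}\frac{G^{(j)}(a)}{j!}(\rho-a)^j,
\qquad
q_{m,a}(\rho):=\frac{G(\rho)-P_{m,a}(\rho)}{(\rho-a)^m},
\]
with $q_{m,a}(a)$ defined by continuity. Then:
\begin{enumerate}
\item[(i)] $G(\rho)=\sum_{k\ge0}c_k\rho^{2k}$ for $|\rho|<r$, where $c_k>0$ for all $k\ge1$.
\item[(ii)] The function $(a,\rho)\mapsto q_{m,a}(\rho)$ and all its partial derivatives, of all orders, are strictly positive on $[0,1]^2\setminus\{(0,0)\}$.
\item[(iii)] For all $a,\rho\in[-1,1]$, the derivative $q_{2,a}'(\rho)$ has the sign of $\rho+a$.
\end{enumerate}
\end{thm}

For $p=1$ the function $q_{2,a}$ is \eqref{eq:qa}.
The six monotonicity statements of \cite[Theorem 2.1]{MP} are therefore the case $p=1$, $m=2$, $a\in\{0,1\}$ of part (ii), for the first derivative in $\rho$.
The case $p=-1$ shows that the corresponding quotients for $\are_{T,R}$, $\are_{S,T}$ and $\are_{S,R}$ strictly decrease on $[0,1]$, for every $a\in[0,1]$.
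Part (iii) gives the monotonicity pattern on the whole parameter range: $q_{2,a}$ decreases up to the point $-a$ and increases after it.

\begin{cor}\label{cor:taylor}
Let $p\ge-1$, $m\ge1$ and $a\in[0,1]$. For all $\rho\in(0,1)\setminus\{a\}$, the value $G_p(\rho)$ lies strictly between
\[
P_{m,a}(\rho)+q_{m,a}(0)(\rho-a)^m
\quad\text{and}\quad
P_{m,a}(\rho)+q_{m,a}(1)(\rho-a)^m.
\]
The constants $q_{m,a}(0)$ and $q_{m,a}(1)$ are the best possible.
\end{cor}

At $a=0$ the bounds of even degree are nested and converge geometrically.

\begin{cor}\label{cor:nested}
Let $p\in\{-1,1\}$. For $m\ge1$ put
\[
L_m(\rho):=\sum_{k=0}^mc_k\rho^{2k},\qquad
\delta_m:=G_p(1)-L_m(1),\qquad
U_m(\rho):=L_m(\rho)+\delta_m\rho^{2m}.
\]
Then $L_m<L_{m+1}<G_p<U_{m+1}<U_m$ for $0<|\rho|<1$.
Moreover, $\limsup_{m\to\infty}\delta_m^{1/m}$ equals $\frac14$ for the pair $(R,T)$, and $\frac{3+\sqrt5}8=0.654\dotsc$ for the other two pairs.
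\end{cor}

\begin{remark}\label{re:num}
Rounded to four decimals, the first coefficients in \eqref{eq:series} are as follows.
\[
\begin{array}{c|cccc|cccc}
 &A_0&A_1&A_2&A_3&B_0&B_1&B_2&B_3\\ \hline
(R,T)&1.0966&0.0966&0.0133&0.0022&0.9119&0.0803&0.0040&0.0005\\
(T,S)&1&0.0984&0.0479&0.0225&1&0.0984&0.0382&0.0141\\
(R,S)&1.0966&0.2046&0.0753&0.0328&0.9119&0.1701&0.0309&0.0098
\end{array}
\]
\end{remark}

\begin{remark}\label{re:limits}
For the pair $(T,S)$ one has $A_2^2>A_1A_3$.
So Theorem~\ref{thm:series} cannot be strengthened to say that $(A_k)$ is always the moment sequence of a positive measure on $[0,\infty)$.
Also, Theorem~\ref{thm:q} needs some lower bound on $p$, since $c_2=A_0^{p-2}\bigl(A_0A_2+\frac{p-1}2A_1^2\bigr)$.
For example, $c_2<0$ for the pair $(R,T)$ and $p=-3$.
We do not claim that the bound $-1$ is optimal.
\end{remark}

Finally, consider Blomqvist's quadrant statistic
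\[
Q=\frac1n\sum_{i=1}^n\sign(X_i-\tilde X)\sign(Y_i-\tilde Y),
\]
where $\tilde X$ and $\tilde Y$ are the sample medians.
Efficiencies involving $Q$ are defined by \eqref{eq:are}.

\begin{thm}\label{thm:Q}
For each of the pairs $(R,Q)$, $(T,Q)$ and $(S,Q)$, the expansions \eqref{eq:series} hold on $(-1,1)$ with all $A_k$ and $B_k$ strictly positive.
Theorem~\ref{thm:q} holds for these pairs as well, with $a$ and $\rho$ restricted to $(-1,1)$.
\end{thm}

\section{Proofs}\label{sec:proofs}

In Section~\ref{sec:var} we recall the asymptotic means and variances and derive an integral representation for $\are_{R,S}$.
In Section~\ref{sec:mon} we use it to determine the signs of the coefficients.
The main theorem of \cite{MP} is not used.

\subsection{Expressions for the asymptotic means and variances, and an integral representation}\label{sec:var}

We use the following known formulas; see \cite[Section 3.1]{MP} for $R$, $T$, $S$ and \cite{Blom,CD} for $Q$:
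\begin{gather*}
\mu_R=\rho,\qquad \mu_T=\mu_Q=\tfrac2\pi\arcsin\rho,\qquad \mu_S=\tfrac6\pi\arcsin\tfrac\rho2,\\
\sigma_R^2=(1-\rho^2)^2,\qquad
\sigma_T^2=\tfrac49-\tfrac{16}{\pi^2}\arcsin^2\tfrac\rho2,\qquad
\sigma_Q^2=1-\tfrac4{\pi^2}\arcsin^2\rho.
\end{gather*}
The function $\sigma_S^2$ is even, and for $0\le\rho<1$ the David--Mallows formula reads
\begin{equation}\label{eq:DM}
\sigma_S^2(\rho)=1+\frac{72}{\pi^2}\int_0^\rho\frac{H(x)}{\sqrt{4-x^2}}\,dx,
\qquad
H:=-9\alpha_0+\alpha_1+2\alpha_2+2\alpha_3+4\alpha_4,
\end{equation}
where $\alpha_j:=\arcsin z_j$ and
\[
z_0=\frac x2,\quad
z_1=\frac{x^3}{4(2-x^2)},\quad
z_2=\frac{x}{2(3-x^2)},\quad
z_3=\sqrt{\frac{x^2(4-x^2)}{8(2-x^2)}},\quad
z_4=\sqrt{\frac{x^2(4-x^2)}{4(3-x^2)}}.
\]
This is \cite[(3.9)]{MP}, with the term $\arcsin^2\frac\rho2$ written as an integral and a common factor cancelled in $z_3$ and $z_4$.
We also need the fact that
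\begin{equation}\label{eq:zero}
\sigma_S^2(1-)=0;
\end{equation}
see \cite[Lemma 3.1]{MP} or \cite[(23), (25)]{Xu}.

Write $t=\rho^2$ and $F(t):=\sigma_S^2(\sqrt t)$, and let
\[
u(t):=\frac{1-\frac{36}{\pi^2}\arcsin^2\frac{\sqrt t}2}{1-t},\qquad
v(t):=\frac{(1-\frac t4)F(t)}{(1-t)^2},\qquad
w(t):=\frac{1-\frac4{\pi^2}\arcsin^2\sqrt t}{1-t}.
\]
Then $u(0)=v(0)=w(0)=1$, and \eqref{eq:are} gives
\begin{equation}\label{eq:uvw}
\begin{aligned}
\are_{R,T}&=\tfrac{\pi^2}9\,u,&\qquad \are_{T,S}&=v/u,&\qquad \are_{R,S}&=\tfrac{\pi^2}9\,v,\\
\are_{R,Q}&=\tfrac{\pi^2}4\,w,& \are_{T,Q}&=\tfrac94\,w/u,& \are_{S,Q}&=\tfrac94\,w/v.
\end{aligned}
\end{equation}

Let
\[
t_*:=(\sqrt5-1)^2=6-2\sqrt5=1.527\dotsc,
\]
which is the smaller root of $t^2-12t+16$.
Let $K:=\{x\in\C\colon\Re x>0,\ \Im x>0\}$.

We use the principal branches of the square root and the arcsine.
The latter is analytic on $\Omega:=\C\setminus\bigl((-\infty,-1]\cup[1,\infty)\bigr)$, where $|\Re\arcsin z|<\frac\pi2$.
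By the formula $\sin(\xi+i\eta)=\sin\xi\cosh\eta+i\cos\xi\sinh\eta$, the real and imaginary parts of $\arcsin z$ have the same signs as those of $z$, and
\begin{equation}\label{eq:growth}
|\arcsin z|\le\tfrac\pi2+\ln(1+2|z|).
\end{equation}
The arcsine extends continuously to $\pm1$ and to either side of each cut.
Its limits from above and from below at a real $z$ with $|z|>1$ are $\frac\pi2\sign z\pm i\operatorname{arccosh}|z|$, respectively.

\begin{lem}\label{lem:H}
The function $H$ is analytic on $K$ and extends continuously to $\overline K\setminus\{\sqrt2,\sqrt3\}$.
Its boundary values satisfy the following:
\begin{enumerate}
\item[(a)] $\Re H=0$ on the imaginary half-axis;
\item[(b)] $\Im H=0$ on $[0,\sqrt{t_*}]$;
\item[(c)] $\Im H>0$ on $(\sqrt{t_*},2)\setminus\{\sqrt2,\sqrt3\}$;
\item[(d)] $\Re H\le-\frac{3\pi}2$ on $(2,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof $t=x^2$, so that $\Im t>0$ for $x\in K$. We have
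\[
z_2=\frac14\Bigl(\frac1{\sqrt3-x}-\frac1{\sqrt3+x}\Bigr),\qquad
z_3^2=\frac18\Bigl(t-2+\frac4{2-t}\Bigr),\qquad
z_4^2=\frac14\Bigl(t-1+\frac3{3-t}\Bigr).
\]
Hence $z_0,z_2,z_3,z_4$ map $K$ into the open upper half-plane.
For $j\ne1$, therefore, $\alpha_j$ is analytic on $K$ and extends continuously to $\overline K\setminus\{\sqrt2,\sqrt3\}$, with $\Im\alpha_j\ge0$.

The function $z_1$ needs a separate argument.
The equation $z_1(x)=c$ means that $x^3+4cx^2-8c=0$.
For real $c\ge1$ this cubic equals $28c-27>0$ at $x=-3$ and is negative at $x=0$, so all three of its roots are real.
Since $z_1$ is odd, the same conclusion holds for $c\le-1$.
Thus $z_1(K)\subset\Omega$, and $\alpha_1$ is analytic on $K$.

Continuity of $\alpha_1$ up to the boundary is in question only at points $x_0>0$ with $1<|z_1(x_0)|<\infty$.
The derivative
\[
z_1'(x)=\frac{x^2(6-x^2)}{4(2-x^2)^2}
\]
does not vanish at such a point, because $z_1(\sqrt6)^2=\frac{27}{32}<1$.
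So, for $x\in K$ near $x_0$, the sign of $\Im z_1(x)$ is that of $z_1'(x_0)$.
The cut is thus approached from one side only, and continuity follows.
If $x_0<2$, that side is the upper one. Hence $\Im\alpha_1\ge0$ on $(0,2)\setminus\{\sqrt2\}$.

On the imaginary half-axis all the $z_j$ are purely imaginary, which gives (a).
Next,
\begin{align*}
1-z_1^2&=\frac{(4-t)(t^2-12t+16)}{16(2-t)^2},&
1-z_2^2&=\frac{(4-t)(9-4t)}{4(3-t)^2},\\
1-z_3^2&=\frac{t^2-12t+16}{8(2-t)},&
1-z_4^2&=\frac{(2-t)(6-t)}{4(3-t)}.
\end{align*}
So all the $z_j$ lie in $[0,1]$ when $0\le x\le\sqrt{t_*}$, which gives (b).

In the range of (c), $\alpha_0$ is real and $\Im\alpha_j\ge0$ for $j=1,\dots,4$.
Moreover $\Im\alpha_3>0$, since $z_3^2>1$ for $t_*<t<2$ and $z_3^2<0$ for $2<t<4$.
This proves (c).

For $x>2$ we have $\Re\alpha_0=\frac\pi2$.
Also $z_1<0$ and $z_2<0$, so that $\Re\alpha_1\le0$ and $\Re\alpha_2\le0$.
Therefore $\Re H\le(-9+2+4)\frac\pi2$, which is (d).
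\end{proof}

\begin{lem}\label{lem:F}
The function $F$ extends analytically to $\C\setminus[t_*,\infty)$.
The extension is continuous up to each side of the cut and is $O(\ln^2|t|)$ as $|t|\to\infty$.
It satisfies $F(1)=F'(1)=0$.
There is a number $s_*\in(4,\infty)$ such that
\[
\Im F(s+i0)>0\ \text{ for }t_*<s<s_*,\qquad
\Im F(s+i0)<0\ \text{ for }s>s_*.
\]
\end{lem}

\begin{proof}
The integrand in \eqref{eq:DM} is analytic on $K$ and continuous on $\overline K\setminus\{\sqrt2,\sqrt3,2\}$.
By \eqref{eq:growth}, it is $O(|x-x_0|^{-1/2})$ near each of the three exceptional points $x_0$, and $O(|x|^{-1}\ln|x|)$ at infinity.
Hence the right-hand side of \eqref{eq:DM} defines a function $f$ that is analytic on $K$, continuous on $\overline K$, and $O(\ln^2|x|)$ at infinity.
Its values on the two half-axes are obtained by integrating the boundary values of the integrand.

By parts (a) and (b) of Lemma~\ref{lem:H}, $f$ is real on the imaginary half-axis and on $[0,\sqrt{t_*}]$.
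So $F(t)=f(\sqrt t)$ is analytic on the upper half-plane, continuous on its closure, and real on $(-\infty,t_*]$.
The reflection principle gives the required extension, with $F(\bar t)=\overline{F(t)}$.

By (c), $\Im f$ increases strictly on $[\sqrt{t_*},2]$, starting from $0$.
For $x>2$ the boundary value of $1/\sqrt{4-x^2}$ from $K$ is $i/\sqrt{x^2-4}$. So (d) gives
\[
\frac{d}{dx}\Im f(x)=\frac{72}{\pi^2}\,\frac{\Re H(x)}{\sqrt{x^2-4}}\le-\frac{108}{\pi\sqrt{x^2-4}}.
\]
Thus $\Im f$ decreases strictly on $[2,\infty)$ from a positive value to $-\infty$.
We take $s_*$ to be the square of its only zero there.

Finally, $F(1)=0$ by \eqref{eq:zero}.
At $x=1$ we have $z_1=z_2=\frac14$ and $z_3=z_4=\sqrt{3/8}$.
Since $\cos\bigl(2\arcsin\sqrt{3/8}\bigr)=\frac14$, it follows that
\[
H(1)=-\tfrac{3\pi}2+3\bigl(\arcsin\tfrac14+2\arcsin\sqrt{3/8}\bigr)=0.
\]
Hence $F'(1)=0$.
\end{proof}

\begin{lem}\label{lem:rep}
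There are a number $\lambda\in(0,\frac14)$ and an absolutely continuous probability measure $\nu$ on $(0,1/t_*)$ such that, for $t\in\C\setminus[t_*,\infty)$,
\begin{equation}\label{eq:rep}
(1-\lambda t)\,v(t)=\bigl(1-\tfrac t4\bigr)N(t),
\qquad\text{where}\quad N(t)=\int\frac{\nu(dy)}{1-yt}.
\end{equation}
\end{lem}

\begin{proof}
Put $\lambda:=1/s_*$ and $N(t):=(1-\lambda t)F(t)/(1-t)^2$. Then the first identity in \eqref{eq:rep} holds.
By Lemma~\ref{lem:F}, $N$ is analytic on $\C\setminus[t_*,\infty)$, continuous up to each side of the cut, and $O(|t|^{-1}\ln^2|t|)$ at infinity.
Apply Cauchy's formula to a large disc slit along the cut, and let the radius tend to infinity. This gives
\[
N(t)=\frac1\pi\int_{t_*}^\infty\frac{\Im N(s+i0)}{s-t}\,ds.
\]
The factors $1-\lambda s$ and $\Im F(s+i0)$ have the same sign for $s>t_*$, so $\Im N(s+i0)\ge0$.
The substitution $y=1/s$ now gives \eqref{eq:rep}, with $\nu(dy)=(\pi y)^{-1}\Im N(y^{-1}+i0)\,dy$.
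The total mass of $\nu$ is $N(0)=1$.
\end{proof}

From now on, $g_k$ denotes the coefficient of $t^k$ in a power series $g(t)$.

\begin{lem}\label{lem:num}
One has $v_1=0.1865\dotsc$, $v_2=0.0686\dotsc$ and $v_3=0.0299\dotsc$.
\end{lem}

\begin{proof}
Up to terms of order $x^7$,
\begin{gather*}
\alpha_0=\tfrac12x+\tfrac1{48}x^3+\tfrac3{1280}x^5,\qquad
\alpha_1=\tfrac18x^3+\tfrac1{16}x^5,\qquad
\alpha_2=\tfrac16x+\tfrac{73}{1296}x^3+\tfrac{667}{34560}x^5,\\
\alpha_3=\tfrac12x+\tfrac1{12}x^3+\tfrac3{80}x^5,\qquad
\alpha_4=\tfrac1{\sqrt3}\bigl(x+\tfrac7{72}x^3+\tfrac{163}{5760}x^5\bigr).
\end{gather*}
Insert these expansions and $(4-x^2)^{-1/2}=\frac12\bigl(1+\frac18x^2+\frac3{128}x^4+\dotsb\bigr)$ into \eqref{eq:DM}. The result is
\[
F(t)=1+\frac9{\pi^2}\Bigl[\Bigl(\frac8{\sqrt3}-\frac{19}3\Bigr)t
+\Bigl(\frac8{9\sqrt3}-\frac{29}{162}\Bigr)t^2
+\Bigl(\frac{23}{135\sqrt3}+\frac{5593}{77760}\Bigr)t^3\Bigr]+O(t^4).
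\]
To within $10^{-6}$, then, $F_1=-1.563465$, $F_2=0.304743$ and $F_3=0.155286$; compare the classical series in \cite{DKS}.
It remains to multiply by $(1-\frac t4)(1-t)^{-2}=1+\frac74t+\frac52t^2+\frac{13}4t^3+\dotsb$.
\end{proof}

\subsection{Proofs of absolute monotonicity}\label{sec:mon}

For a power series $g$ with $g_0=1$, define $\hat g_1,\hat g_2,\dots$ by $1/g(t)=1-\sum_{k\ge1}\hat g_kt^k$. Equivalently,
\begin{equation}\label{eq:renewal}
g_k=\sum_{j=1}^k\hat g_j\,g_{k-j}\qquad(k\ge1).
\end{equation}
In particular, $\hat g_1=g_1$ and $\hat g_2=g_2-g_1^2$.
Let $\mathcal K$ be the class of series $g$ with $g_0=1$ and $\hat g_k>0$ for all $k\ge1$.
By \eqref{eq:renewal} and induction,
\begin{equation}\label{eq:dom}
0<\hat g_k\le g_k\quad\text{for all }k\ge1\text{ whenever }g\in\mathcal K.
\end{equation}
So the sign assertions of Theorem~\ref{thm:series} amount to saying that $u$, $v/u$ and $v$ belong to $\mathcal K$.

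Call a positive sequence $(g_k)$ strictly log-convex if $g_{k+1}/g_k$ is strictly increasing.
We need the theorem of Kaluza \cite{Kal} in its strict form.

\begin{thmA}
If $g_0=1$ and $(g_k)_{k\ge0}$ is positive and strictly log-convex, then $g\in\mathcal K$.
\end{thmA}

Indeed, $\hat g_1>0$, and the induction step follows from this consequence of \eqref{eq:renewal}:
\[
\hat g_{k+1}=\sum_{j=1}^k\hat g_j\,g_{k-j}\Bigl(\frac{g_{k+1}}{g_k}-\frac{g_{k+1-j}}{g_{k-j}}\Bigr).
\]

Quotients will be handled by the next lemma.

\begin{lem}\label{lem:quot}
Let $h\in\mathcal K$ and $\gamma>0$. Let $g$ be a series with $g_0=1$ and $0<g_{k+1}\le\gamma g_k$ for all $k\ge0$.
If $\hat h_1>g_1$ and $\gamma\hat h_1+\hat h_2>\gamma^2$, then $h/g\in\mathcal K$.
\end{lem}

\begin{proof}
We must show that $(g/h)_k=g_k-\sum_{j=1}^k\hat h_jg_{k-j}$ is negative for $k\ge1$.
For $k=1$ this is assumed. For $k\ge2$,
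\[
(g/h)_k\le g_k-\hat h_1g_{k-1}-\hat h_2g_{k-2}\le g_{k-1}\bigl(\gamma-\hat h_1-\hat h_2/\gamma\bigr)<0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:uw}
The series $u$ and $w$ belong to $\mathcal K$, and their radii of convergence are $4$ and $1$, respectively.
Also, $u_{k+1}<\frac14u_k$ for all $k\ge0$.
\end{lem}

\begin{proof}
In the classical expansion $\arcsin^2x=\sum_{j\ge1}\beta_jx^{2j}$, valid for $|x|\le1$, one has
\[
\beta_1=1,\qquad \frac{\beta_{j+1}}{\beta_j}=\frac j{j+1}\cdot\frac{2j}{2j+1}.
\]
This ratio increases strictly to $1$.
The numerators of $u$ and $w$ vanish at $t=1$, so
\begin{equation}\label{eq:tails}
u_k=\frac{36}{\pi^2}\sum_{j>k}\beta_j4^{-j},\qquad w_k=\frac4{\pi^2}\sum_{j>k}\beta_j.
\end{equation}
The two radii and the inequality $u_{k+1}<\frac14u_k$ follow.
For $k\ge1$, the Cauchy--Schwarz inequality gives
\[
w_k<\frac4{\pi^2}\sum_{j>k}\sqrt{\beta_{j-1}\beta_{j+1}}\le\sqrt{w_{k-1}w_{k+1}}.
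\]
The same argument applies to $u$, with $\beta_j4^{-j}$ in place of $\beta_j$. Now use Theorem~A.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
\emph{Signs for} (RT). By Lemma~\ref{lem:uw}, $u\in\mathcal K$.

\smallskip
\emph{Signs for} (RS). By Lemma~\ref{lem:num},
\begin{equation}\label{eq:vhat}
\hat v_1>0.18,\qquad \hat v_2>0.03.
\end{equation}
Take $\lambda$, $\nu$ and $N$ from Lemma~\ref{lem:rep}.
The moments $N_k=\int y^k\nu(dy)$ are strictly log-convex, by the Cauchy--Schwarz inequality and the absolute continuity of $\nu$.
So $N\in\mathcal K$ by Theorem~A.
In view of \eqref{eq:rep}, we may define numbers $e_k$ by
\[
\frac1{(1-\lambda t)v(t)}=\frac1{(1-\frac t4)N(t)}=-\sum_{k\ge0}e_kt^k.
\]
Then $e_0=-1$ and, for $k\ge1$,
\begin{equation}\label{eq:e}
e_k=\lambda e_{k-1}+\hat v_k,\qquad e_k=\tfrac14e_{k-1}+\hat N_k.
\end{equation}
The first recursion, together with \eqref{eq:vhat} and $0<\lambda<\frac14$, gives
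\[
e_2=\hat v_2-\lambda(\lambda-\hat v_1)>0.03-\tfrac14\cdot0.07>0.
\]
The second recursion then shows that $e_k>0$ for all $k\ge2$.
Comparing the two recursions in \eqref{eq:e}, we obtain
\[
\hat v_k=\hat N_k+\bigl(\tfrac14-\lambda\bigr)e_{k-1}>0\qquad(k\ge3).
\]
Together with \eqref{eq:vhat}, this proves that $v\in\mathcal K$.

\smallskip
\emph{Signs for} (TS). Apply Lemma~\ref{lem:quot} with $h=v$, $g=u$ and $\gamma=\frac14$.
Its hypotheses hold by Lemma~\ref{lem:uw} and \eqref{eq:vhat}, since $u_1=1-9/\pi^2<0.09$ and $\frac14\cdot0.18+0.03>\frac1{16}$.
So $v/u\in\mathcal K$.

\smallskip
\emph{Radii.} We work in the variable $t=\rho^2$.
The series $u$ has radius $4$, and $u(4-)=\frac83$.
By Lemma~\ref{lem:F}, $v$ is analytic for $|t|<t_*$ and $v(t_*-)$ is finite.
The radius of $v$ cannot exceed $t_*$, because its coefficients are real while $\Im v(s+i0)>0$ for $t_*<s<4$.
By \eqref{eq:dom}, both $u$ and $1/u$ are analytic for $|t|<4$.
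So $v/u$ also has radius $t_*$ and a finite limit at $t_*$.

Now let $g$ be any of $u$, $v/u$, $v$, and let $t_0$ be its radius.
By \eqref{eq:dom}, the radius of $1/g$ is at least $t_0$.
If it were larger, then $1/g$ would be analytic at $t_0$, with the nonzero value $1/g(t_0-)$.
Then $g$ would be analytic at $t_0$, contrary to Pringsheim's theorem on series with positive coefficients.
In view of \eqref{eq:uvw}, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
(i) Put $b(\rho):=\sum_{k\ge1}(B_k/B_0)\rho^{2k}$.
For $0\le\rho<r$ we have $(1-b(\rho))\are(\rho)=A_0$ and $\are(\rho)>0$, so $0\le b(\rho)<1$.
The binomial series (the logarithmic series if $p=0$) gives
\[
G_p=G_p(0)+A_0^p\Bigl(b+\sum_{j\ge2}\frac{(p+1)\cdots(p+j-1)}{j!}\,b^j\Bigr).
\]
For $p\ge-1$ all terms in the sum are nonnegative, so it may be rearranged in powers of $\rho^2$.
This yields $c_k\ge A_0^pB_k/B_0>0$ for $k\ge1$.

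(ii) By Taylor's formula with integral remainder, for all integers $j,l\ge0$,
\begin{equation}\label{eq:taylor}
\frac{\partial^{j+l}q_{m,a}(\rho)}{\partial a^j\,\partial\rho^l}
=\frac1{(m-1)!}\int_0^1(1-s)^{m-1+j}s^l\,G^{(m+j+l)}\bigl((1-s)a+s\rho\bigr)\,ds.
\end{equation}
By (i), every derivative of $G$ of positive order is strictly positive on $(0,1]$. This proves (ii).

(iii) The map $G\mapsto q_{2,a}'(\rho)$ is linear, and by \eqref{eq:taylor} it can be applied term by term to the series in (i).
For small $z$, it sends the function $\rho\mapsto1/(1-z\rho)$ to
\[
\frac{\partial}{\partial\rho}\,\frac{z^2}{(1-az)^2(1-\rho z)}
=\frac{z^3}{(1-az)^2(1-\rho z)^2}
=z^3\Bigl(\sum_{j\ge0}\kappa_jz^j\Bigr)^2,
\qquad \kappa_j:=\sum_{l=0}^ja^l\rho^{j-l}.
\]
Reading off the images of the monomials $\rho^{2k}$, we get
\[
q_{2,a}'(\rho)=\sum_{k\ge2}c_k\sum_{j=0}^{2k-3}\kappa_j\,\kappa_{2k-3-j}.
\]
Suppose that $a+\rho>0$. Then every $\kappa_j$ is positive.
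This is clear if $a=\rho$. Otherwise $\kappa_j=(a^{j+1}-\rho^{j+1})/(a-\rho)$, and the larger of $a,\rho$ exceeds the absolute value of the smaller.
So $q_{2,a}'(\rho)>0$.
Replacing $(a,\rho)$ by $(-a,-\rho)$ changes the sign of each product $\kappa_j\kappa_{2k-3-j}$, which settles the case $a+\rho<0$.
The case $a+\rho=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:taylor}]
By Theorem~\ref{thm:q}(ii), $q_{m,a}$ is continuous and strictly increasing on $[0,1]$.
So $q_{m,a}(0)<q_{m,a}(\rho)<q_{m,a}(1)$ on $(0,1)$, and neither constant can be improved.
Multiply by $(\rho-a)^m$ and add $P_{m,a}(\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nested}]
We have $\delta_m=\sum_{k>m}c_k$, with all terms positive. The inequalities follow from
\[
G_p-L_m=\sum_{k>m}c_k\rho^{2k},\qquad
U_m-G_p=\sum_{k>m}c_k(\rho^{2m}-\rho^{2k}),\qquad
U_m-U_{m+1}=\delta_m\rho^{2m}(1-\rho^2).
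\]
For $k\ge1$, $c_k$ equals $A_k$ if $p=1$ and $B_k$ if $p=-1$.
So $\limsup c_k^{1/k}=r^{-2}<1$ by Theorem~\ref{thm:series}, and hence $\limsup\delta_m^{1/m}=r^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
We first show that $d_k:=\frac23v_k-v_{k+1}$ is positive for all $k\ge0$.
By \eqref{eq:rep}, $v_{k+1}-\lambda v_k=\int y^k(y-\frac14)\,\nu(dy)$. Hence
\[
\Delta_k:=d_{k+1}-\lambda d_k=\int y^k\bigl(\tfrac23-y\bigr)\bigl(y-\tfrac14\bigr)\,\nu(dy).
\]
Since $1/t_*<\frac23$, it follows that
\[
\Delta_{k+1}-\tfrac14\Delta_k=\int y^k\bigl(\tfrac23-y\bigr)\bigl(y-\tfrac14\bigr)^2\,\nu(dy)\ge0.
\]
Lemma~\ref{lem:num} gives $d_0>0$, $0<d_1<0.056$ and $d_2>0.015$.
So $\Delta_1>d_2-\frac14d_1>0$, and therefore $\Delta_k>0$ for all $k\ge1$.
By induction, $d_{k+1}>\lambda d_k>0$ for all $k\ge1$, as claimed.

By Lemma~\ref{lem:uw}, $w\in\mathcal K$. By \eqref{eq:tails},
\[
\hat w_1=1-\frac4{\pi^2}>0.59,\qquad \hat w_2=\frac8{3\pi^2}-\frac{16}{\pi^4}>0.1.
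\]
Thus $\hat w_1>v_1>u_1$ and $\frac23\hat w_1+\hat w_2>\frac49$.
Lemma~\ref{lem:quot}, with $h=w$ and $\gamma=\frac23$, shows that $w/u$ and $w/v$ belong to $\mathcal K$.
By \eqref{eq:dom}, the series $w$, $w/u$, $w/v$ and their reciprocals converge for $|t|<1$.
In view of \eqref{eq:uvw}, this proves \eqref{eq:series} for the three pairs.
The proof of Theorem~\ref{thm:q} now applies with $r=1$ and $a,\rho\in(-1,1)$.
\end{proof}

\end{document}
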